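# Sharp Limits of Smoothing Certificates for Fractional ℓ_p Threat Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Levine and Feizi (2022) introduced Variable-Λ smoothing, which certifies robustness in the ℓ_p^p metric for 0<p<1. We determine how far its certificates can be improved on binary tasks whose features are independent given the label. Up to an additive O(√d), no classifier has a robust ℓ_p^p radius more than **4** times the best radius the method certifies. We construct tasks showing that this constant is sharp as p→1, although the method loses nothing at p=1. Moreover, for every p, no task-independent noise with Lipschitz certificates has a smaller worst-case loss. It follows that random binning is an exactly optimal linear embedding into L₁ of concave-cost transport on the line. For general concave metrics, the method can lose an unbounded factor, and we give a modification that loses less than 14.1.

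## 1 Introduction

An adversarial attack changes a classifier's output by slightly perturbing its input. Certified defenses answer this threat by proving that no perturbation within some radius succeeds. Smoothing defenses obtain such proofs by showing the base classifier only a noisy version of the input. Noise discards information, so a defense designed for the task at hand might do much better.

For the metric ℓ_p^p(x,y)=Σᵢ|xᵢ−yᵢ|^p, Levine and Feizi (2022) cut each axis into bins of random width Λ and reveal only the bin containing each coordinate. They choose the law of Λ so that any two values are separated as often as the Lipschitz constraint permits. This is optimal for distinguishing two *points*. Classification, however, requires distinguishing two *distributions*, whose masses may cancel inside a bin.

In this work, we measure the cost of that cancellation. Our benchmark is the most robust classifier of any kind. We study tasks with conditionally independent features, since without some assumption the gap can be of order d (Section 6).

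In summary, we prove that the worst-case loss R(p) is below 4, that it tends to 4 as p→1, and that no other task-independent noise improves on R(p) for any p. We also show that maximizing the separation probability can be a poor design rule for other concave metrics.

## 2 Related Works

Known limits on smoothing mostly concern the noise magnitude needed for p>2 (Blum et al., 2020; Kumar et al., 2020; Yang et al., 2020). Bhagoji et al. (2019) and Pydi and Jog (2020) relate optimal robust accuracy to optimal transport. Proposition 1 is a routine application of that idea.

Bins of random width go back to Rahimi and Recht (2007). Charikar (2002) and Indyk and Thaper (2003) embed transport distances into L₁ using trees and grids, and our Lemma 2 uses their matching argument. For the cost |x−y|^p on the line, tree embeddings give distortion O(1/(1−p)) (Leeb, 2018; see also Li and Anantharam, 2019). For grids of dimension at least two and p=1, the distortion is unbounded (Naor and Schechtman, 2007), and its order is now known (Gartland and Ostrovskii, 2026; Gartland et al., 2026).

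Standard interpolation theory gives *some* constant independent of p on the line. To our knowledge, the sharp constant and the exact optimality of random binning are new. Our upper bound follows the special-function method of Burkholder (1984). Lemma 5 uses the integrality idea behind hypermetric inequalities (Deza and Laurent, 1997).

## 3 Notation and Preliminaries

Let 𝒟 be a distribution on (0,1]∪{∞}, and set

$$g(z)=\mathbb E_{\Lambda\sim\mathcal D}\min(z/\Lambda,1),\qquad \operatorname{dist}(x,y)=\sum_{i=1}^d g(|x_i-y_i|).$$

This is an elementwise-concave metric (ECM) on [0,1]^d. The choice 𝒟=(1−p)Beta(p,1)+pδ₁ gives g(z)=z^p. We write TV for total variation distance.

**Definition 1 (Lipschitz noise).** A noise with parameter α is a Markov kernel x↦μ_x on [0,1]^d, with any output space, such that TV(μ_x,μ_y)≤dist(x,y)/α. A base classifier f with values in [0,1] and a threshold c define the 1-Lipschitz score

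$$S(x)=\alpha\Big(\int f\,d\mu_x-c\Big).$$

The prediction is the sign of S(x), and the certificate is |S(x)|.

The two-class certificate of Levine and Feizi is the case c=1/2.

**Theorem 1 (Levine and Feizi, 2022).** *Let α≥1. For each i, draw Λᵢ from 𝒟 with probability 1/α, and otherwise set Λᵢ=∞. Cut axis i into bins of width Λᵢ with uniform offset, and output the bin containing xᵢ. For any coupling of the coordinates, this Variable-Λ noise is a Lipschitz noise with parameter α.*

**Definition 2 (Product task).** A product task has two equally likely classes, with laws P=⊗Pᵢ and Q=⊗Qᵢ. The marginals are finitely supported in [0,1].

*Robust accuracy* at radius ρ is the probability that the classifier is correct on the whole ρ-ball around the input. *Certified accuracy* is ½P(S>ρ)+½Q(S<−ρ).

Let σ be a finitely supported signed measure of total mass zero. Write W_g(σ) for the least cost of transporting σ₊ to σ₋ at cost g(|x−y|). This is a seminorm. By Kantorovich duality, it equals the maximum of ∫h dσ over h with |h(x)−h(y)|≤g(|x−y|). For bins of width Λ∼𝒟, put

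$$T_g(\sigma)=\tfrac12\,\mathbb E\sum_{\text{bins }J}|\sigma(J)|.$$

For a task and a noise, let μ_P and μ_Q be the output laws of the two classes, and define

$$\mathsf W=\sum_iW_g(P_i-Q_i),\qquad \mathsf T=\sum_iT_g(P_i-Q_i),\qquad \mathsf M(\mu)=\alpha\,\mathrm{TV}(\mu_P,\mu_Q).$$

We say that a family of classifiers has *critical radius* ρ if, for every t≥1:

- some member has accuracy at least 1−e^{−2t²} at radius ρ−t√d, when this radius is nonnegative;
- no member has accuracy above ½+½e^{−2t²} at radius ρ+t√d.

**Proposition 1.** *On every product task:*

*(a) The family of all classifiers has critical radius 𝖶/2 for robust accuracy. A 1-Lipschitz score attains it.*

*(b) The classifiers smoothed by μ have critical radius 𝖬(μ)/2 for certified accuracy.*

*(c) Every Variable-Λ noise has 𝖬≤𝖳. Equality holds when α=d and exactly one uniformly chosen coordinate draws its width from 𝒟.*

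## 4 Main Result

For g(z)=z^p, we drop the subscript g and define

$$R(p)=\sup_{\sigma\ne0}\frac{W(\sigma)}{T(\sigma)},$$

where σ is supported in [0,1]. Repeating one pair of marginals in every coordinate makes 𝖶 and 𝖳 linear in d. By Proposition 1, R(p) is therefore the largest factor by which any classifier can outperform Variable-Λ certificates in high dimension.

**Theorem 2.**

*(a) For every p∈(0,1), R(p)<min(4,8^p).*

*(b) R(p)→4 as p↑1, whereas R(1)=1.*

*(c) For every p∈(0,1) and ε>0, there is w>0 with the following property. For every d and every Lipschitz noise μ on [0,1]^d, some product task has*

$$\mathsf W=wd,\qquad \mathsf M(\mu)\le\Big(\frac1{R(p)}+\varepsilon\Big)\mathsf W.$$

The noise in part (c) need not use bins or act on coordinates separately. The noise in Proposition 1(c) does not depend on the task, and it always attains 𝖬≥𝖶/R(p). It is therefore exactly minimax optimal.

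The discontinuity in part (b) has a simple source. For p near 1, the cost per unit distance, z^{p−1}, is nearly constant over any bounded range of scales, but it varies without bound over all scales. Our example hides information at many widely separated scales.

**Corollary 1.** *For 0<p<1, the least distortion of a linear embedding into L₁ of the transport norm of ([0,1],|x−y|^p) is exactly R(p). Its supremum over p is 4.*

An ℓ_p radius is the (1/p)-th power of an ℓ_p^p radius. The loss in ℓ_p radius is thus R(p)^{1/p}, which is always below 8. Appendix A.4 gives the following bounds, including the two exponents used in Levine and Feizi's experiments.

| p | R(p) | Loss in ℓ_p radius |
|---|---|---|
| 1/3 | between 1.18 and 1.69 | between 1.66 and 4.81 |
| 1/2 | between 1.31 and 2.40 | between 1.73 and 5.72 |
| p↑1 | tends to 4 | tends to 4 |
| 1 | 1 | 1 |

## 5 Quantization and General ECMs

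By Lemma 1 below, T_g depends only on the probabilities of separating pairs of data values. It is therefore unchanged by the exact quantized scheme of Levine and Feizi (their Theorem 3). The examples for Theorem 2(b) are quantized. On quantized data, the score constructed for Proposition 1(c) is a sum of d table lookups, so its certificates are deterministic.

For other ECMs, matching the separation probability to g exactly can be far from optimal. Separating values slightly *less* often repairs this.

**Theorem 3.**

*(a) For odd q≥3 and g(z)=min(qz/2,1), there is a product task on {0,1/q,…,1}^d with 𝖶=d/2 and 𝖶/𝖳=(q+1)/2.*

*(b) For any 𝒟, let g̃(z)=𝔼_{Λ∼𝒟}(1−e^{−z/Λ}). Then g̃≤g and W_g≤(7+5√2)T_{g̃}.*

On 8-bit data, part (a) gives a factor of 128. To implement part (b), multiply each width Λ by an independent Gamma(2,1) variable. The separation probability becomes g̃, so the certificates remain valid for g.

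## 6 Limitations

Conditional independence cannot simply be dropped. Take the two classes to be uniform on two cosets of a binary linear code, with dual distance at least cd and distance Ω(d) between the cosets (compare Khot and Naor, 2006). The optimal radius is Ω(d). But the classes look identical unless at least cd coordinates have finite Λᵢ. By Markov's inequality, this has probability at most 1/(cα), so every Variable-Λ noise has 𝖬≤1/c.

Our lower bounds concern the Lipschitz certificates of Definition 1. They do not cover nonlinear certificates that exploit extremely small class probabilities. The optimal coupling reads one coordinate at a time, and we do not claim that it suits natural images.

## 7 Conclusion

On product tasks, Variable-Λ certificates for ℓ_p^p can be improved by a factor approaching 4, and by no more. A better worst-case guarantee from Lipschitz smoothing requires noise that depends on the task. The value of R(p) at a fixed p∈(0,1) remains open, as does whether R(p)≤4^p.

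## A Proofs

### A.1 Proof of Proposition 1

Changing one coordinate changes a 1-Lipschitz score by at most 1. By McDiarmid's inequality, under either class, the score deviates from its mean by t√d in a given direction with probability at most e^{−2t²}.

**Part (a).** Sum the optimal Kantorovich potentials of the coordinates, and subtract a constant so that the class means are ±𝖶/2. This score has the required accuracy.

Conversely, couple X∼P and Y∼Q optimally and independently in each coordinate. By Hoeffding's inequality, dist(X,Y)≤𝖶+t√d with probability at least 1−e^{−2t²}. On this event, change X into Y one coordinate at a time. Some intermediate point lies within (𝖶+t√d+1)/2≤𝖶/2+t√d of both. So at most one of X and Y is robustly correct at that radius.

**Part (b).** The maximum over f of 𝔼_P S−𝔼_Q S is 𝖬. A suitable threshold makes the two means ±𝖬/2. Conversely, every score has 𝔼_P S≤𝖬/2 or 𝔼_Q S≥−𝖬/2. Concentration gives both claims.

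**Part (c).** Given the partitions, both output laws are product measures. Their distance is at most the sum of the coordinate distances, whose expectation is 𝖳/α.

For the stated coupling, let f=1 exactly when some coordinate i shows a bin J with Pᵢ(J)>Qᵢ(J). The class means of f then differ by 𝖳/d. ∎

### A.2 Reduction to Sets

Identify σ with the step function F(x)=σ((x,∞)). By a *set* we mean a finite union E of bounded half-open intervals, with endpoints x₁<…<x_{2n}. The function 1_E corresponds to σ_E=Σ_j(−1)^jδ_{x_j}. We write W(F), W(E) and so on.

**Lemma 1.** *Let T be defined by any random partition into intervals, with separation probability g(|x−y|). Then*

$$T(E)=\sum_{i<j}(-1)^{i+j+1}g(x_j-x_i).\tag{1}$$

*Moreover, if a seminorm is at most C·T on sets, then it is at most C·T on all σ.*

*Proof.* For every interval J, σ_E(J)∈{−1,0,1}, so |σ_E(J)|=σ_E(J)². Expanding the squares and using Σ_j(−1)^j=0 gives (1).

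Write F=Σ_l c_l 1_{E_l}, using its positive superlevel sets and negative sublevel sets. Then |F(x)−F(y)|=Σ_l|c_l||1_{E_l}(x)−1_{E_l}(y)|. Hence T(F)=Σ_l|c_l|T(E_l), and the triangle inequality gives the second claim. ∎

Let τ_Λ be the value of T(E) for a grid of fixed width Λ and uniform offset. Then τ_Λ=|E△(E+Λ)|/(2Λ). Since z^p=p(1−p)∫₀^∞min(z/Λ,1)Λ^{p−1}dΛ, equation (1) gives

$$T(E)=p(1-p)\int_0^\infty \tau_\Lambda\Lambda^{p-1}\,d\Lambda.\tag{2}$$

For a uniformly shifted grid of width ℓ, let θ(x) be the density of E in the cell containing x. Put V(ℓ)=𝔼∫θ(1−θ)dx. Then

$$V(\ell)=\frac1\ell\int_E\int_{E^c}\Big(1-\frac{|x-y|}\ell\Big)_+dy\,dx=\int_0^\ell\frac{2\Lambda}{\ell}\Big(1-\frac\Lambda\ell\Big)\tau_\Lambda\,d\Lambda.$$

By Fubini's theorem and (2),

$$T(E)=\frac{p(1-p)(2-p)(3-p)}2\int_0^\infty V(\ell)\,\ell^{p-2}\,d\ell.\tag{3}$$

### A.3 Proof of Theorem 2

#### Part (a)

Draw ω uniformly from [0,1], and let ℓ_k=2^{−k−ω} for k∈ℤ. Start with a uniformly shifted grid of width ℓ₀. Obtain finer grids by bisection, and coarser grids by keeping the odd or the even dividers at random. The grids are nested, and each has a uniform offset given ω. For any function φ≥0,

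$$\mathbb E\sum_k\phi(\ell_k)=\frac1{\ln2}\int_0^\infty\phi(\ell)\frac{d\ell}\ell.\tag{4}$$

For small p, a greedy matching suffices.

**Lemma 2.** *R(p)≤A(p):=(2^p−1)/(p(1−p)ln 2).*

*Proof.* Match the endpoints of E from fine levels to coarse ones. A cell J keeps one unmatched endpoint, of sign σ_E(J), exactly when σ_E(J)≠0. If both children of a level-k cell keep one, the signs are opposite, and we match them at cost at most ℓ_k^p. Almost surely, all endpoints are eventually matched.

Let n_k=½Σ_J|σ_E(J)|, summed over level-k cells. Then

$$W(E)\le\sum_k\ell_k^p(n_{k+1}-n_k)=(2^p-1)\sum_k\ell_k^pn_k.$$

Since 𝔼[n_k|ω]=τ_{ℓ_k}, the claim follows from (2), (4) and Lemma 1. ∎

The function A(p)=(1−p)^{−1}∫₀¹2^{pu}du is log-convex, with A(0)=1 and A(2/3)<3.82. So A(p)<4^{3p/2}=8^p≤4 for 0<p≤2/3. It remains to prove R(p)<4 for p≥2/3.

For this range we work from coarse levels to fine ones, updating an approximation to E only when it is far from the local density. Put

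$$r=2^{1-p},\quad m=1+\frac1r,\quad \kappa=\frac{r-1}{r+1},\quad \zeta=1-\kappa,\quad \eta=\frac{m\kappa^2}{4(1-\kappa^2)}=\frac{m(r-1)^2}{16r}.$$

Note that 2/m=1+κ, rm=2/ζ and rζ²=1−κ². Let Z=[−ζ,ζ]∪{−1,1}. For z∈Z and v∈[−1,1], define

$$\Psi(z,v)=\frac m4\big((2v-z)^2-c(z)\big),\qquad c(z)=\begin{cases}1-\kappa^2&|z|\le\zeta,\\1&|z|=1.\end{cases}$$

**Lemma 3.** *For all z∈Z and v∈[−1,1], there is z′∈Z, equal to v when |v|=1, such that*

$$|z'-z|+r\Psi(z',v)\le\Psi(z,v)+\eta(1-v^2).\tag{5}$$

*Proof.* By symmetry, assume w:=2v−z≥0. This excludes v=−1. Completing the square gives

$$\Psi(z,v)-(w-1)=\frac m4\big((w-1-\kappa)^2-\kappa^2\mathbf 1_{|z|=1}\big).$$

This can be negative only if z=−1 and 0<v<κ. In that case it is at least −mκ²/4≥−η(1−v²). So the right side of (5) is always at least w−1. We consider three cases.

- **Case v≥ζ.** Take z′=1. Then rΨ(1,v)=(2v/ζ)(v−1)≤2(v−1), so the left side is at most w−1.
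- **Case v<ζ and Ψ(z,v)≤0.** Take z′=z. Then (5) holds because r>1.
- **Case v<ζ and Ψ(z,v)>0.** Here w>√c(z)≥ζ. Take z′=2v−ζ, so that z<z′<ζ. We also have z′>−ζ: this is clear if z≥−ζ, and if z=−1, then w>1 gives v>0. Now |z′−z|=w−ζ and rΨ(z′,v)=ζ(1−r)/2=ζ−1. So the left side equals w−1. ∎

**Lemma 4.** *With s=1−p and u=s ln 2,*

$$R(p)\le4\cdot\frac{\sinh u}{u}\cdot\frac{1+u/16}{(1-s^2)(1+s/2)}.$$

*Proof.* Let χ=2·1_E−1, and let v_k be its average over level-k cells. Put A_k=∫(1−v_k²) and λ_k=ℓ_k^{p−1}, so that λ_{k+1}=rλ_k.

Start at a level k₀ with z_{k₀}≡−1. On each level-k cell, obtain z_k by applying Lemma 3 to (z_{k−1},v_k). Outside a bounded region, z_k=v_k=−1 and Ψ=0, so all integrals below are finite.

A level-k cell has transport norm ℓ_k^p, so W(z_k−z_{k−1})≤λ_k∫|z_k−z_{k−1}|. Also, Ψ(z,v)−mv² is affine in v, which gives

$$\int\Psi(z_{k-1},v_k)=\int\Psi(z_{k-1},v_{k-1})+m(A_{k-1}-A_k).$$

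Set Φ_k=λ_{k+1}∫Ψ(z_k,v_k). Integrating (5) and multiplying by λ_k yields

$$W(z_k-z_{k-1})+\Phi_k-\Phi_{k-1}\le m\lambda_k(A_{k-1}-A_k)+\eta\lambda_kA_k.$$

Sum over k₀<k≤k₁. The boundary terms vanish in the limit:

- As k₀→−∞, we have λ_{k₀}→0, while A_{k₀}≤4|E| and ∫|Ψ(−1,v_{k₀})|≤2m|E|.
- As k₁→∞, we have z_{k₁}=v_{k₁}=χ outside at most 2n cells. So Φ_{k₁}, λ_{k₁}A_{k₁} and W(χ−z_{k₁}) are O(nℓ_{k₁}^p).

Since χ−z_{k₀}=2·1_E, summation by parts gives

$$2W(E)\le\big(m(r-1)+\eta\big)\sum_k\lambda_kA_k.$$

Now 𝔼[A_k|ω]=4V(ℓ_k). By (3) and (4),

$$\frac{W(E)}{T(E)}\le\frac{4\,(m(r-1)+\eta)}{p(1-p)(2-p)(3-p)\ln2}.$$

Finally, m(r−1)=2 sinh u and η≤m(r−1)u/16. Lemma 1 extends the bound to all σ. ∎

For 0<s≤1/3, we have (1−s²)(1+s/2)≥1+s/9, while

$$\frac{\sinh u}{u}\Big(1+\frac u{16}\Big)\le e^{u^2/6+u/16}\le e^{0.071s}<1+\frac s9.$$

So R(p)<4 for 2/3≤p<1, which completes part (a). ∎

#### Part (b)

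At p=1, the width is Λ=1, and T(F)=∫|F|=W(F). For the limit, we first build a pair of martingales and then realize them on the line.

**The martingales.** Fix integers N,K≥1. In this part, let r=(N+2)/N and C=4(N+1)/(N+2).

Define a Markov chain θ₀,…,θ_K on the multiples of 1/(2N+2) in [0,1] other than 1/2. It starts at 1/(2N+2), and the states 0 and 1 are absorbing. From any other state θ, with ψ=sign(θ−½), it moves to

$$\theta+\frac{\psi}{2N+2}\ \text{ with probability }\frac{N+1}{N+2},\qquad \theta-\frac\psi2\ \text{ with probability }\frac1{N+2}.$$

This chain is a martingale. The first move preserves ψ, and the second reverses it.

Let φ₀=ψ₀. Set φ_k=φ_{k−1} if θ_{k−1}∈{0,1}, and φ_k=r^kψ_k otherwise. Checking both moves gives

$$|\varphi_k|\le r^k,\qquad \varphi_k-\varphi_{k-1}=Cr^k(\theta_k-\theta_{k-1}).$$

In particular, φ is also a martingale.

The integer j=(2N+2)min(θ,1−θ), when positive, moves to j−1 or to N+1−j, with mean j/r. Therefore

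$$a_k:=r^k\,\mathbb E\,\theta_k(1-\theta_k)\in\Big[\frac1{4N+4},\frac1{2N+2}\Big].$$

Put H=(r−1)Σ_{k<K}a_k, which tends to infinity with K. By orthogonality of martingale increments,

$$\mathbb E\,\theta_K\varphi_K=\theta_0\varphi_0+C\sum_{k=1}^K(ra_{k-1}-a_k)\ge CH-2.\tag{6}$$

**The set.** Keep N and K fixed, and let p↑1. Choose multiples b=b(p) of N+2 with b^{1−p}→r. Put ℓ_k=b^{−k} and L=ln b. Then L→∞ and L^{1−p}→1.

Realize the chain on [0,1), with θ_k and φ_k constant on cells of length ℓ_k. Inside each unabsorbed cell, every (N+2)-th subcell takes the second move and the others take the first. Let E contain the leftmost θ_K fraction of each level-K cell. Then θ_k is the density of E in level-k cells, and the endpoints of E are multiples of ℓ_K/(2N+2).

**Lower bound on W.** Let h_k(x)=∫₀^xφ_k. The function φ_{k+1}−φ_k integrates to zero over each period of N+2 subcells. Hence ‖h_K−h_k‖_∞=O(ℓ_{k+1}), with a constant depending only on N and K.

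Given x,y∈[0,1], let δ=|x−y|, and take the largest k≤K with δ<Lℓ_k. Either k=K or ℓ_{k+1}≤δ/L. In both cases,

$$|h_K(x)-h_K(y)|\le\big(r^k+O(1/L)\big)\delta\le\big(r^k+O(1/L)\big)(L\ell_k)^{1-p}\delta^p=(1+o(1))\,\delta^p,$$

uniformly in x and y. Since ∫h_K dσ_E=∫_Eφ_K=𝔼θ_Kφ_K, duality and (6) give liminf W(E)≥CH−2.

**Upper bound on T.** We apply (3) with the measure (1−p)ℓ^{p−2}dℓ. The remaining prefactor tends to 1. There are three ranges.

- **ℓ≥1/L.** Here V≤|E|≤1, and the measure of the range tends to 1.
- **ℓ_{k+1}/L≤ℓ<ℓ_k/L, for 0≤k<K.** The measure of this range tends to (r−1)r^k. Grid cells containing a level-k boundary have total length at most 2/L. On every other grid cell, θ_k (extended by zero) is constant. Since the mean minimizes squared error, V(ℓ)≤∫(1_E−θ_k)²+1/L=r^{−k}a_k+1/L.
- **ℓ<ℓ_K/L.** The set E has at most 2/ℓ_K endpoints, so V(ℓ)≤ℓ/ℓ_K. This range contributes at most ((1−p)/p)ℓ_K^{p−1}L^{−p}, which tends to 0.

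Thus limsup T(E)≤H+1, and

$$\liminf_{p\uparrow1}R(p)\ge\frac{CH-2}{H+1}.$$

Let K→∞ and then N→∞. Together with part (a), this shows that the limit is 4. ∎

#### Part (c)

We first show that identity (1) becomes an inequality for every other noise.

**Lemma 5.** *For any real functions f₁,…,f_{2n}∈L₁,*

$$\Big\|\sum_j(-1)^jf_j\Big\|_1\le\sum_{j<k}(-1)^{j+k+1}\|f_j-f_k\|_1.$$

*Proof.* For bits e_j, the sum Σ(−1)^je_j is an integer. Since Σ(−1)^j=0,

$$\Big|\sum_j(-1)^je_j\Big|\le\Big(\sum_j(-1)^je_j\Big)^2=\sum_{j<k}(-1)^{j+k+1}|e_j-e_k|.$$

Apply this pointwise with e_j=1[f_j>t]. Then integrate over t∈ℝ and over the underlying space. ∎

Next, we average over location and scale.

**Lemma 6.** *For L≥1, let ln a be uniform on [−2L,−L], and let β be independent and uniform on [0,½]. Let D be a pseudometric on [0,1] with D(x,y)≤|x−y|^p. Then there is c∈[0,1] such that, for all 0≤x<y≤1,*

$$\left|\frac{\mathbb E\,[a^{-p}D(\beta+ax,\beta+ay)]}{(y-x)^p}-c\right|\le2e^{-L}+\frac{|\ln(y-x)|}{L}.$$

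*Proof.* Put G(u)=u^{−p}𝔼D(β,β+u)∈[0,1] and c=𝔼G(a). Shifting β by ax changes its law by at most 2a in total variation. So the ratio above is within 2e^{−L} of 𝔼G(a(y−x)). Multiplying a by y−x changes its law by at most |ln(y−x)|/L. ∎

By Lemma 1, there is a set E⊂[0,1], with endpoints x₁,…,x_{2n}, such that T(E)/W(E)<1/R(p)+ε/2. For each coordinate i, draw an independent pair (a,β) as in Lemma 6. Put ξ=e^{−2Lp}a^{−p}≤1 and

$$P_i=(1-\xi)\delta_0+\frac\xi n\sum_{j\text{ even}}\delta_{\beta+ax_j},\qquad Q_i=(1-\xi)\delta_0+\frac\xi n\sum_{j\text{ odd}}\delta_{\beta+ax_j}.$$

For every outcome, W(Pᵢ−Qᵢ)=w:=e^{−2Lp}W(E)/n.

Change Q into P one coordinate at a time. The triangle inequality bounds 𝖬(μ) by a sum of d terms. For the i-th term, condition on the pairs (a,β) of the other coordinates. Let ν_x be the output law when coordinate i equals x, the earlier coordinates follow P, and the later ones follow Q. Then D(x,y)=α·TV(ν_x,ν_y) is at most |x−y|^p, and it does not depend on the i-th pair.

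Apply Lemma 5 to the densities of the measures ν_{β+ax_j}. The i-th term is at most

$$\frac{e^{-2Lp}}n\sum_{j<k}(-1)^{j+k+1}a^{-p}D(\beta+ax_j,\beta+ax_k).$$

By Lemma 6 and (1), its conditional expectation is at most (e^{−2Lp}/n)(T(E)+o(1)) as L→∞. The error depends only on E and L. For large L, we get 𝔼𝖬(μ)≤(1/R(p)+ε)wd, so some outcome is the required task. ∎

### A.4 Proof of Corollary 1 and the Tabulated Bounds

We have T(F)=𝔼_Λ∫|F(x+Λ)−F(x)|dx/(2Λ), which is the L₁ norm of a linear image of F. Also T≤W, because T(δ_x−δ_y)=|x−y|^p. So random binning has distortion R(p).

Conversely, let U be a linear map into L₁ with ‖Uσ‖₁≤W(σ). Apply Lemmas 5 and 6 as above, with f_x=U(δ_x−δ₀) and D(x,y)=‖f_x−f_y‖₁. Some affine copy σ of σ_E then has ‖Uσ‖₁≤(1/R(p)+ε)W(σ). ∎

The upper bounds in the table come from Lemma 2. For the lower bounds, let q=2n−1 and

$$E_n=\bigcup_{j=0}^{n-1}\Big[\frac{2j}q,\frac{2j+1}q\Big).$$

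This set corresponds to distinguishing odd pixel values from even ones. We have W(E_n)=nq^{−p}.

Let ⟨u⟩ be the distance from u to 2ℤ. Then τ_{u/q}/n→⟨u⟩/u as n→∞, and τ_{u/q}/n≤min(1,1/u). Use (2), dominated convergence and the series ⟨u⟩=(4/π²)Σ_{k odd}(1−cos πku)/k² to obtain

$$\frac1{R(p)}\le p(1-p)\int_0^\infty\langle u\rangle u^{p-2}du=\frac{4\,\Gamma(1+p)\sin(\pi p/2)}{\pi^{1+p}}\sum_{k\text{ odd}}k^{-1-p}.$$

The right side is 0.8430… at p=1/3 and 0.7602… at p=1/2.

### A.5 Proof of Theorem 3

**Part (a).** Here Λ=2/q with probability 1. With q=2n−1, we have W_g(E_n)=n/2 and T_g(E_n)=τ_{2/q}=1/2. Take every Pᵢ uniform on the odd values and every Qᵢ uniform on the even values, so that Pᵢ−Qᵢ=σ_{E_n}/n.

**Part (b).** The inequality g̃≤g follows from 1−e^{−x}≤min(x,1). By Lemma 1, it suffices to bound W_g(E) for a set E.

Consider the finite-dimensional space of compactly supported step functions that jump only at endpoints of E. Give it two norms: ‖F‖₀, half the sum of the absolute jumps, and ‖F‖₁=∫|F|. Let

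$$K(t)=\min_F\big(\|F\|_0+t\|1_E-F\|_1\big).$$

We use the strong fundamental lemma of Cwikel, Jawerth and Milman (1990). In this setting it states that, for every γ>3+2√2, there is a decomposition 1_E=Σ_lF_l with

$$\sum_l\min(\|F_l\|_0,\,t\|F_l\|_1)\le\gamma K(t)\quad\text{for all }t>0.$$

The monotone transport plan for F_l moves mass ‖F_l‖₀ at total linear cost ‖F_l‖₁. So W_g(F_l)≤𝔼min(‖F_l‖₀,‖F_l‖₁/Λ). Summing and letting γ decrease gives

$$W_g(E)\le(3+2\sqrt2)\,\mathbb E\,K(1/\Lambda),\tag{7}$$

where K(0)=0.

Fix t>0. Let u be the convolution of 1_E with (t/2)e^{−t|x|}, and put Δ=|1_E−u|. Then

$$u-u''/t^2=1_E,\qquad u'(x)=-\frac t2\sum_j(-1)^je^{-t|x-x_j|}.$$

Integration by parts gives

$$\int\Big(t\Delta^2+\frac{u'^2}t\Big)=-\frac1t\int_Eu''=\sum_{i<j}(-1)^{i+j+1}\big(1-e^{-t(x_j-x_i)}\big).\tag{8}$$

Let G be the distribution function of the density 4min(y,1−y) on [0,1]. Then |1_E−G(u)|≤2Δ² and |(G∘u)′|≤4Δ|u′|. Replace G∘u by its average between consecutive endpoints of E, and by zero outside [x₁,x_{2n}). This increases neither its variation nor its L₁ distance to 1_E. Therefore

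$$K(t)\le\int\big(2\Delta|u'|+2t\Delta^2\big)\le(1+\sqrt2)\int\Big(t\Delta^2+\frac{u'^2}t\Big).$$

The last step uses 2Δ|u′|≤(√2−1)tΔ²+(√2+1)u′²/t.

By (1), the expectation of (8) at t=1/Λ is T_{g̃}(E). Substituting into (7) gives the constant (3+2√2)(1+√2)=7+5√2. ∎
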